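# Exact efficiency of backfitting on ranks at the smallest bandwidths in semiparametric additive models

Claude

*Autonomous unpublished manuscript*

## Abstract

Root-$n$ theory for the backfitting estimator of the linear part of a semiparametric additive model calls for undersmoothing, but also for windows that contain a growing number of observations. We ask what happens without the second requirement, when the $D$ nonparametric terms are smoothed on ranks. As a common bandwidth decreases to its smallest possible value, the fit interpolates the data, yet the local linear backfitting estimator of the linear part has a limit. This limit has no tuning parameter, is $\sqrt n$-consistent and asymptotically normal, and has efficiency exactly $(D+1)/(2D+1)$. For fixed symmetric moving averages with reflected ends that satisfy a spectral condition, the limiting degrees of freedom and efficiency follow from the equations of free additive convolution. Neither depends on the distribution of the covariates. We assume fixed $D$, iid errors, and continuous smoothing covariates without concurvity, subject to a dependence bound that every nonsingular Gaussian copula satisfies. The component functions may be of bounded variation, or Hölder continuous with exponent above $1/2$ on a bounded range.

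**Key Words:** degrees of freedom, difference-based estimation, free convolution, interpolation, partially linear model.

## 1 Introduction

In the semiparametric additive model

$$Y_i=\alpha+X_i^T\beta+\sum_{d=1}^D m_d(Z_{di})+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

the vector $\beta\in\mathbb R^P$ is of primary interest and the functions $m_d$ are nuisance parameters. If $W_M$ is the smoother matrix obtained by backfitting the nonparametric terms (Buja *et al.* (1989)), the backfitting estimator for centered data is

$$\hat\beta=\{X^T(I-W_M)X\}^{-1}X^T(I-W_M)Y.\tag{2}$$

Bandwidths suited to estimating the $m_d$ can leave $\hat\beta$ with a bias larger than $n^{-1/2}$ (Rice (1986), Speckman (1988)). Opsomer and Ruppert (1999) proposed to keep the estimator and undersmooth, with local linear bandwidths $h\propto n^r$ for $-1<r<-1/4$.

The upper end of this range is explained by bias. The lower end is less clear. In their simulations, Opsomer and Ruppert used an equally spaced covariate, so that the smallest possible bandwidth would be the same in every sample. Replacing each covariate by its ranks has this effect for any $D$, and raises a concrete question: what does $\hat\beta$ do at that smallest bandwidth? The $D$ smoothers then spend $Dn$ degrees of freedom on $n$ observations, the residuals vanish, and (2) takes the form $0/0$.

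For $D=1$, the answer is essentially the first-difference estimator of Yatchew (1997), whose efficiency is $2/3$. Longer difference sequences are studied by Wang *et al.* (2011) and Zhou *et al.* (2018), and a multivariate, nonadditive version by Brown *et al.* (2016). Differencing does not carry over directly to (1), because neighbors in $Z_1$ are not neighbors in $Z_2$. For $D>1$, Yu *et al.* (2011) derived the efficiency bound and attained it by smooth backfitting with $-1/2<r\le-1/5$. The closest work to ours is Cattaneo *et al.* (2018), who allow a series estimator to have a number $K$ of terms proportional to $n$. Under homoskedasticity they find efficiency $1-K/n$. Their analysis uses the fact that the residual operator is a projection, and it assumes that the series approximates $\mathrm E(X|Z)$. The backfitting residual operator is not a projection, and $\mathrm E(X|Z)$ need not be additive. To our knowledge, the distribution of (2) has not been determined for $D>1$ with windows of bounded size.

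In this article we determine it for smoothers on ranks, under the assumptions summarized in the abstract and listed in Section 2. At the smallest bandwidth the efficiency is $(D+1)/(2D+1)$. Interpolating the data therefore increases the asymptotic variance by a factor of less than two, for any fixed number of nonparametric terms. For wider moving averages, the loss of efficiency is exactly a sum of $D$ univariate losses. The explanation is that joining neighbors in each of the $D$ orderings gives a graph that locally resembles a free group, even when the covariates are dependent.

Section 2 treats the smallest bandwidth (Section 2.1) and then general moving averages (Section 2.2). Section 3 covers standard errors and computation, and Section 4 gives examples. The proofs are collected in the Appendix.

## 2 Asymptotic Properties

### 2.1 The Smallest Bandwidth

The observations in (1) are iid, and $\varepsilon_i$ is independent of the covariates, with mean $0$ and variance $\sigma^2\in(0,\infty)$. Both $P$ and $D$ are fixed. Let $\Pi$ be the $L^2$ projection onto the closed span of the functions $g_d(Z_d)$, $d=1,\dots,D$, and put

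$$V=\mathrm{var}(X_i-\Pi X_i).$$

For normal errors, $\sigma^2V^{-1}$ is the semiparametric efficiency bound (Yu *et al.* (2011)). We say that an estimator has *efficiency* $\mathcal E$ if its asymptotic variance is $\sigma^2V^{-1}/\mathcal E$.

For $v\in\mathbb R^n$, let $\Delta_dv$ be the vector of first differences of $v$ after sorting the observations by $Z_d$, and let $L_d=\Delta_d^T\Delta_d$. We identify $m_d$ with its vector of values in the sample. The assumptions are as follows.

**(AS.I)** Each $Z_d$ has a continuous distribution. For some $\kappa\in(0,1]$ and all square integrable $g_d$,
$$\mathrm{var}\Big\{\sum_dg_d(Z_d)\Big\}\ge\kappa\sum_d\mathrm{var}\{g_d(Z_d)\}.$$

**(AS.II)** For some $C<\infty$ and $\nu>1/2$, all $d\ne d'$ and all Borel sets $A,A'$,
$$\Pr(Z_d\in A,\ Z_{d'}\in A')\le C\{\Pr(Z_d\in A)\Pr(Z_{d'}\in A')\}^{\nu}.$$

**(AS.III)** $\mathrm E\|X_i\|^2<\infty$ and $V$ is nonsingular.

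**(AS.IV)** $\|\Delta_dm_d\|_2=O_p(1)$ and $\|\Delta_dm_d\|_1=o_p(\sqrt n)$ for each $d$.

(AS.I) excludes concurvity. Both it and (AS.II) hold if the density of $Z$ is bounded away from zero and infinity on a box. They also hold for every nonsingular Gaussian copula, by Hermite expansion and hypercontractivity respectively. (AS.IV) holds if $m_d$ has bounded variation, or if $Z_d$ is bounded and $m_d$ is Hölder continuous with exponent above $1/2$. Neither smoothness nor additivity of $\mathrm E(X|Z)$ is required.

Let $\mathcal H$ be the space of centered vectors in $\mathbb R^n$, and $J$ the projection onto it. Operators on $\mathcal H$ are extended by zero on constant vectors. Each $L_d$ is invertible on $\mathcal H$, and we define

$$M_0=\Big(\sum_dL_d^{-1}\Big)^{-1},\qquad \hat\beta_0=(X^TM_0X)^{-1}X^TM_0Y.$$

The matrix $M_0$ is a parallel sum (Anderson and Duffin (1969)), so that

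$$y^TM_0y=\min\Big\{\sum_d\|\Delta_dv_d\|^2:\ v_1+\dots+v_D=y\Big\}.\tag{3}$$

Thus $\hat\beta_0$ is the value of $\beta$ for which $Y-X\beta$ has the least rough additive interpolant.

Let $\hat\beta(h)$ be the estimator of Opsomer and Ruppert (1999), that is, (2) with centered local linear smoothers, computed after replacing each $Z_{di}$ by its rank divided by $n$. All smoothers use the bandwidth $h$. The kernel is continuous, symmetric, positive on $(-1,1)$ and zero elsewhere, so that $h$ must exceed $1/n$.

**Theorem 2.1** *Under (AS.I)–(AS.IV),*

$$\sqrt n(\hat\beta_0-\beta)\Rightarrow\mathcal N\Big(0,\ \frac{2D+1}{D+1}\,\sigma^2V^{-1}\Big).$$

*With probability tending to one, the limit of $\hat\beta(h)$ as $h\downarrow1/n$ exists and does not depend on the kernel. It differs from $\hat\beta_0$ by $o_p(n^{-1/2})$.*

For $D=1,2,3$ the efficiencies are $2/3$, $3/5$ and $4/7$. The joint distribution of the covariates enters only through $V$, which appears in the efficiency bound as well.

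### 2.2 Extension to General Moving Averages

Now let $S_d$ be the moving average with fixed weights $w_{dj}$, $j\in\mathbb Z$, applied to the data sorted by $Z_d$ and extended by reflection at both ends, as in $\dots,y_2,y_1,y_1,y_2,\dots$. With $w_{dj}\propto K(j/nh_d)$ and $nh_d$ fixed, this agrees with local linear regression on ranks except near the ends. Put

$$\phi_d(\theta)=\sum_jw_{dj}\cos j\theta,\qquad a_d=\frac{\phi_d}{1-\phi_d},\qquad\langle f\rangle=\frac1\pi\int_0^\pi f(\theta)\,d\theta .$$

We also regard functions of $\theta$ as functions of $\ell=2-2\cos\theta\in[0,4]$. The discrete cosine basis then gives $S_d=\phi_d(L_d)$.

**(AS.V)** The weights are symmetric and sum to one, $\sum_jj^2|w_{dj}|<\infty$, and $\phi_d<1$ on $(0,\pi]$. Moreover, $1+\sum_d\min a_d>0$.

The last condition holds for every $D$ if $\phi_d\ge0$. This covers triangular, Gaussian and two-sided exponential kernels, as well as difference penalties of any order. For $D\le2$, it holds for any nonnegative weights with $w_{d0},w_{d1}>0$.

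With $r=y-\sum_dv_d$, the backfitting equations on $\mathcal H$ read $(I-S_d)v_d=S_dr$. As in Buja *et al.* (1989), their solution gives

$$M=I-W_M=\Big\{I+\sum_da_d(L_d)\Big\}^{-1}\quad\text{on }\mathcal H,$$

and (AS.V) ensures that the inverse exists in every sample.

**Theorem 2.2** *Assume (AS.I)–(AS.V). With $\zeta=1$, the equations*

$$\Big\langle\frac1{\omega_d+a_d}\Big\rangle=\gamma\quad(d=1,\dots,D),\qquad\sum_d\omega_d=\zeta+\frac{D-1}\gamma\tag{4}$$

*have exactly one solution with $\gamma>0$ and $\omega_d>-\min a_d$. Define*

$$\mathcal E_d=\frac{\langle(\omega_d+a_d)^{-1}\rangle^2}{\langle(\omega_d+a_d)^{-2}\rangle},\qquad 1-\mathcal E=\sum_d(1-\mathcal E_d).\tag{5}$$

*Then $0<\mathcal E<1$, $n^{-1}\mathrm{tr}\,W_M\to1-\gamma$ in probability, and*

$$\sqrt n(\hat\beta-\beta)\Rightarrow\mathcal N(0,\ \sigma^2V^{-1}/\mathcal E).$$

When $\omega_d>0$, the number $\mathcal E_d$ is the efficiency that the smoother $\{\omega_d(I-S_d)+S_d\}^{-1}S_d$ would have if $Z_d$ were the only nonparametric covariate. So backfitting multiplies the implicit penalty of each smoother by $\omega_d$, and the resulting losses of efficiency add.

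Equations (4) are the subordination equations for free additive convolution (Voiculescu (1986), Biane (1998)). The asymptotic freeness of independent uniform permutations is due to Nica (1993), and the calculation in Lemma A.5 follows the classical treatment of Green functions on trees (Figà-Talamanca and Steger (1994)). Here the permutations are dependent, the $a_d$ are unbounded, and $X$ depends on the same covariates as the permutations. Lemmas A.1–A.4 deal with these three difficulties.

Equations (4) can be solved explicitly for the two-sided exponential kernel. Its smoother is $(I+\lambda_dL_d)^{-1}$, a difference-penalty smoother of the type used by Green *et al.* (1985).

**Corollary 2.1** *Assume (AS.I)–(AS.IV) and let $S_d=(I+\lambda_dL_d)^{-1}$ with fixed $\lambda_d>0$. Let $t_1,\dots,t_D\in(0,1)$ solve $4\lambda_dt_d^2/(1+t_d)=1-\sum_{d'}t_{d'}$. Then $n^{-1}\mathrm{tr}\,W_M\to\sum_dt_d$ in probability, and*

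$$\mathcal E=1-\sum_d\frac{t_d}{2+t_d}>\frac{D+1}{2D+1}.$$

## 3 Implementing the Estimator

In this section, either $M,\gamma,\mathcal E$ are as in Theorem 2.2 and (AS.V) holds, or

$$M=M_0,\qquad\hat\beta=\hat\beta_0,\qquad\gamma=\frac4{D(D+1)},\qquad\mathcal E=\frac{D+1}{2D+1}.$$

Let $\hat\sigma^2=(Y-X\hat\beta)^TM(Y-X\hat\beta)/\mathrm{tr}\,M$.

**Theorem 3.1** *Assume (AS.I) and (AS.II).*

*(a) If the $\xi_i$ are square integrable and jointly iid with the covariates, then in probability*

$$\frac{\xi^TM\xi}{n\gamma}\to\mathrm E(\xi_i-\Pi\xi_i)^2.$$

*(b) If (AS.III) and (AS.IV) also hold, then $\hat\sigma^2\to\sigma^2$ in probability. If in addition $\mu_4=\mathrm E\varepsilon_i^4<\infty$, then*

$$\sqrt n(\hat\sigma^2-\sigma^2)\Rightarrow\mathcal N(0,\ \mu_4-3\sigma^4+2\sigma^4/\mathcal E).$$

Part (a) requires no regression model. It says that the minimum in (3), multiplied by $D(D+1)/(4n)$, estimates the mean squared error of the best additive predictor. Like the coefficient of Chatterjee (2021), this estimator compares only rank neighbors and has no tuning parameter. For $M=M_0$, part (b) extends the variance estimator of Rice (1984) to additive models, with asymptotic variance $\mu_4+\sigma^4(D-1)/(D+1)$.

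Together, the two parts justify the covariance estimate

$$\widehat{\mathrm{var}}(\hat\beta_0)=\frac{2D+1}{D+1}\cdot\frac{(Y-X\hat\beta_0)^TM_0(Y-X\hat\beta_0)}{n}\,(X^TM_0X)^{-1}.$$

The matrix $M_0$ need not be formed, since $M_0y=L_1v_1$ at the minimizer in (3). By Lemma A.1, the condition number of (3), over centered vectors, is bounded by a constant with probability tending to one. After sorting, conjugate gradients therefore reach relative accuracy $\epsilon$ in $O(n\log(1/\epsilon))$ operations.

## 4 Examples

With a common $\lambda$ in Corollary 2.1, every $t_d$ equals $2/\{D-1+\sqrt{(D+1)^2+16\lambda}\}$. Table 1 evaluates the resulting limits.

| | $\lambda\downarrow0$ | $\lambda=1$ | $\lambda=10$ | $\lambda=100$ |
|---|---|---|---|---|
| $D=1$ | .667 (1) | .817 (.447) | .928 (.156) | .976 (.050) |
| $D=2$ | .600 (1) | .714 (.667) | .867 (.286) | .953 (.097) |
| $D=5$ | .545 (1) | .591 (.892) | .737 (.556) | .890 (.225) |

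Table 1: Asymptotic efficiency, with degrees of freedom per observation in parentheses.

The familiar approximation $\mathrm{tr}\,W_M\approx\sum_d\mathrm{tr}\,S_d$ can be far off in this range. For $D=5$ and $\lambda=1$ it gives $2.24n$, against the correct $0.89n$. Nor does the series formula $1-K/n$ carry over with $K=\mathrm{tr}\,W_M$: at interpolation it would give efficiency zero.

The lower bound in Corollary 2.1 is specific to the kernel. For $D=2$ and weights $(\frac14,\frac12,\frac14)$ we have $a_d=4/\ell-1$. The calculation in the proof of the corollary then applies with $\lambda_d=1/4$ and $\zeta=-1$, giving $t_d=(\sqrt5-1)/2$ and $\mathcal E=0.528$. For this kernel, a small amount of smoothing is less efficient than interpolation.

## 5 Discussion

For the smoothers studied here, the condition $nh\to\infty$ is not needed for $\sqrt n$-consistency or asymptotic normality. Dropping it costs a constant factor in variance, which can be computed before seeing any data. Wider windows can be more efficient than $\hat\beta_0$. Its advantage is that it gives valid intervals without bandwidth selection, under weak smoothness conditions.

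The results have limits. They concern smoothing on ranks, fixed $D$ and homoskedastic errors. The local linear boundary correction is treated only at the smallest bandwidth, and wider windows use reflection. The last condition in (AS.V) is sufficient, and we do not claim that it is necessary.

## A Appendix: Proofs

Since the smoothers depend only on ranks, we take each $Z_d$ to be uniform on $[0,1]$. We write "w.h.p." for "with probability tending to one". Limits of random quantities are in probability, and $C$ denotes a constant that may change from line to line.

The first lemma says that concurvity is absent in the sample, down to the scale of single observations. Its counting step adapts the discrepancy argument of Friedman *et al.* (1989).

**Lemma A.1** *There is a constant $C_0$ such that, w.h.p., all $v_1,\dots,v_D\in\mathcal H$ satisfy*

$$\sum_d\|v_d\|^2\le C_0\Big\{\Big\|\sum_dv_d\Big\|^2+\sum_dv_d^TL_dv_d\Big\}.\tag{6}$$

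**Proof:** For each $d$, split the sample into $N=\lfloor n/k\rfloor$ blocks of between $k$ and $2k$ observations that are consecutive in $Z_d$. These *$d$-blocks* correspond to a partition of $[0,1]$ into intervals. We choose $\epsilon\in(0,1)$ small in terms of $\kappa$ and $D$, then $\delta$ small, and then $k$ large.

*Step 1.* We show that w.h.p. the following holds for all $d\ne d'$ and $1\le t\le\delta n/k$: a union of at most $t$ $d$-blocks shares at most $\epsilon kt$ observations with a union of at most $t$ $d'$-blocks.

Choose $p>1$ and $\eta>0$ with $2\nu(1-1/p)=1+2\eta$, and put $x=kt/n$. The $p$th powers of the uniform spacings sum to at most $Cn^{1-p}$ w.h.p. By Hölder's inequality, any $j$ spacings then have total length at most $C(j/n)^{1-1/p}$. So each union of blocks is covered by at most $t$ intervals with endpoints in $n^{-1}\mathbb Z$ and total length at most $C_1x^{1-1/p}$, where $C_1$ does not depend on $k$ or $t$. There are at most $(3n/t)^{2t}=(3k/x)^{2t}$ such covers.

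By (AS.II), the number of observations in the product of two fixed covers is binomial with mean at most $C_2ktx^{2\eta}$. Take $\delta\le1/2$ with $3C_2\delta^\eta\le\epsilon$. The count then exceeds $\epsilon kt$ with probability at most

$$(3C_2x^{2\eta}/\epsilon)^{\epsilon kt}\le x^{\eta\epsilon kt}.$$

For large $k$, we have $(3k/x)^{4t}x^{\eta\epsilon kt}\le x^t$ whenever $x\le1/2$. The claim follows because $\sum_{t\ge1}\min(kt/n,1/2)^t\to0$.

*Step 2.* Let $u$ be constant on $d$-blocks and $u'$ constant on $d'$-blocks, each supported on at most $\delta n/k$ blocks. Form the bipartite multigraph whose vertices are these blocks and whose edges are the shared observations. By Step 1, every nonempty subgraph has a vertex of degree at most $2\epsilon k$. Deleting such vertices in turn orients the edges so that all out-degrees are at most $2\epsilon k$. The in-degrees are at most $2k$. Each block contains at least $k$ observations, so Cauchy–Schwarz applied to the two directions separately gives

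$$\sum_i|u_iu_i'|\le4\sqrt\epsilon\,\|u\|\|u'\|.$$

*Step 3.* Let $v_d\in\mathcal H$ be constant on $d$-blocks, with $\sum_d\|v_d\|^2=n$. Put $\Lambda=\delta^{-1/2}$ and write $v_d=b_d+s_d$, where $s_d$ retains the entries exceeding $\Lambda/\epsilon$ in absolute value. Then $\|s_d\|_1\le\epsilon n/\Lambda$, so the sample mean of $b_d$ is at most $\epsilon$ in absolute value.

The entries of $v_d$ exceeding $\Lambda$ in absolute value occupy at most $\delta n/k$ blocks. Splitting according to whether $|v_{d'i}|>\Lambda$, Step 2 gives $\sum_i|s_{di}v_{d'i}|\le4\sqrt\epsilon\,n+\epsilon n$ for $d\neq d'$. Hence

$$\Big\|\sum_dv_d\Big\|^2\ge\Big\|\sum_db_d\Big\|^2+\sum_d\|s_d\|^2-10D^2\sqrt\epsilon\,n.$$

Each $b_d$ consists of the sample values of a step function $g_d(Z_d)$ with at most $N$ pieces, bounded by $\Lambda/\epsilon$. Its level sets are unions of at most $N$ intervals. Products of two such sets pick out at most $s(n)=\exp\{Cn(\log k)/k\}$ subsets of $n$ points. By the inequality of Vapnik and Chervonenkis (1971), their sample and population probabilities agree uniformly to within $\epsilon'$, except with probability $8s(n)\exp(-n\epsilon'^2/32)$.

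Integrate over levels, with $\epsilon'$ small and then $k$ large. W.h.p., the sample and population means of $g_d$ and $g_dg_{d'}$ (including $d=d'$) then differ by at most $\epsilon$, uniformly over these step functions. Now (AS.I) gives

$$\Big\|\sum_db_d\Big\|^2\ge\kappa\sum_d\|b_d\|^2-6D^2\epsilon n.$$

For small $\epsilon$, we conclude that $\|\sum_dv_d\|^2\ge(\kappa/2)\sum_d\|v_d\|^2$.

*Step 4.* For general $v_d\in\mathcal H$, let $\bar v_d$ be its vector of $d$-block means. Then $\|v_d-\bar v_d\|^2\le4k^2v_d^TL_dv_d$. Applying Step 3 to the $\bar v_d$ proves (6). ■

Join two observations by an edge of color $d$ if they are adjacent in the order of $Z_d$. Call an observation *extreme* if it is first or last in one of the orders. Let $\mathbb T$ be the Cayley graph of the free group on $D$ generators, with root $o$. This is the tree in which each vertex lies on one doubly infinite line of each color. Let $L_d^\infty$ be the Laplacian along its $d$-lines.

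**Lemma A.2** *Fix $R$. The ball of radius $R$ around observation 1 contains no cycle and no extreme observation, w.h.p. Also w.h.p., the $2D$ extreme observations are distinct, and the balls of radius $R$ around them are disjoint and contain no cycle.*

**Proof:** All spacings are at most $\delta_n=2n^{-1}\log n$ w.h.p. On this event, an edge of color $d$ forces two values of $Z_d$ to lie within $\delta_n$ of each other. We treat being extreme in $Z_d$ as an edge of color $d$ to a fixed anchor at $0$ or $1$.

To bound the expected number of configurations satisfying such constraints, reveal their observations one at a time. An observation with one constraint contributes a factor $O(n\delta_n)$. By (AS.II), one with two constraints of different colors contributes $O(n\delta_n^{2\nu})$.

Every cycle has at least two vertices where the color changes. Revealing one of them last shows that the expected number of cycles of a given length is $O(n^{2-2\nu}\log^Cn)=o(n)$. Degrees are bounded, so exchangeability gives the first claim.

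For a cycle joined to an anchor by a path, start from the anchor, and reveal last a color change other than the point of attachment. A path of bounded length between two anchors must also change color, and can be revealed from both ends. In either case no observation is unconstrained, and the expected number is $O(n^{1-2\nu}\log^Cn)\to0$. ■

Below, $p(L)$ denotes a noncommutative polynomial in $L_1,\dots,L_D$, and $\tau(p)=p(L^\infty)_{oo}$. The variables $\xi_i,\xi_i'$ are square integrable and jointly iid with the covariates.

**Lemma A.3** *If $\mathrm E(\xi_i|Z_{di})=0$ for every $d$, then $n^{-1}\xi^Tp(L)\xi'\to\tau(p)\,\mathrm E(\xi_i\xi_i')$.*

**Proof:** Let $T_d$ be the permutation taking each observation to its cyclic successor in $Z_d$. The matrices $L_d$ and $2I-T_d-T_d^{-1}$ differ in four entries, and the largest entries of $\xi$ and $\xi'$ are $o_p(\sqrt n)$. It therefore suffices to show that $n^{-1}\sum_i\xi_i\xi'_{T(i)}\to0$ for each nontrivial reduced word $T$ in the $T_d^{\pm1}$.

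Let $d$ be the color of the first step of $T$. By Cauchy–Schwarz and $L^2$ approximation, we may assume that $\xi_i,\xi_i'$ are bounded, retaining $\mathrm E(\xi_i|Z_{di})=0$ for this $d$. The second moment of the average is

$$\mathrm E\{\xi_1\xi'_{T(1)}\xi_2\xi'_{T(2)}\}+O(1/n).$$

Form a second sample by redrawing observation 1 from its conditional distribution given $Z_{d1}$, and call its new value $\xi_1^*$. Consider the walks prescribed by $T$ from observations 1 and 2. In either sample, w.h.p., the first does not return to 1, by Lemma A.2. The second avoids 1 w.h.p., by exchangeability.

When this happens in both samples, the walks agree. The first step from 1 uses only the order of $Z_d$, which is unchanged, and all other steps use only the orders of observations $2,\dots,n$. The two samples have the same distribution, so the expectation above is

$$\mathrm E\{\xi_1^*\xi'_{T(1)}\xi_2\xi'_{T(2)}\}+o(1).$$

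This is $o(1)$, because $\xi_1^*$ has conditional mean zero given the original sample. ■

From now on we treat both theorems together, writing $M=\{\zeta I+\sum_da_d(L_d)\}^{-1}$. The case $M=M_0$ is $\zeta=0$, $a_d=1/\ell$.

Choose constants $c_d>-\min a_d$ with $\sum_dc_d=\zeta$, and put $q_d=1/(a_d+c_d)$. This function is positive except at $\ell=0$. Also $q_d=\ell\tilde q_d$ with $\tilde q_d$ continuous, because $\sum_jj^2|w_{dj}|<\infty$. Let $Q_d=q_d(L_d)$ and $H_d=Q_d^{-1}M$. Then $M=(\sum_dQ_d^{-1})^{-1}$, and the vectors $v_d=H_dy$ minimize the *energy* $\sum_dv_d^TQ_dv_d$ subject to $\sum_dv_d=y$. The minimum is $y^TMy$, and

$$M=Q_dH_d=H_d^TQ_d.\tag{7}$$

**Lemma A.4** *The same minimization defines bounded operators $H_d^\infty$ and $M^\infty$ on $\ell^2(\mathbb T)$. Let $B$ be any of $M$, $M^2$, $H_d$ and $\tilde q_d(L_d)H_d$.*

*(a) $\|B\|\le C$ w.h.p. For each $\epsilon>0$, there is a fixed polynomial $p$ with $\|B^\infty-p(L^\infty)\|\le\epsilon$ and, w.h.p., $\|B-p(L)J\|\le\epsilon$.*

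*(b) $n^{-1}\sum_i|B_{ii}-B^\infty_{oo}|\to0$.*

*(c) If a random vector $u$ has $\|u\|_2=O_p(1)$ and $\|u\|_1=o_p(\sqrt n)$, then $u^TB\xi=o_p(\sqrt n)$. In particular, $\|B\xi\|_\infty=o_p(\sqrt n)$.*

*(d) For $B=M$ or $M^2$, $\ n^{-1}\xi^TB\xi'\to B^\infty_{oo}\,\mathrm E\{(\xi_i-\Pi\xi_i)(\xi_i'-\Pi\xi_i')\}$.*

**Proof:** (a) Inequality (6) also holds on $\ell^2(\mathbb T)$. Indeed, finitely supported vectors can be copied onto a ball supplied by Lemma A.2, and centering then changes them by $O(n^{-1/2})$ in norm.

Let $U(v_1,\dots,v_D)=\sum_dv_d$ and $G=\mathrm{diag}(Q_d)+U^TU$. Since $\ell\le(2C_0)^{-1}+Cq_d(\ell)$, inequality (6) confines the spectrum of $G$ to a fixed compact subset of $(0,\infty)$. The same is true of $UG^{-1}U^T$, because $UU^T=DI$. The constrained minimizer is

$$(H_1y,\dots,H_Dy)=G^{-1}U^T(UG^{-1}U^T)^{-1}y.$$

Apply the Weierstrass theorem to $q_d$, $\tilde q_d$ and the two inverses. The resulting polynomials work for every tuple of operators $0\le L_d\le4I$ that satisfies (6).

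(b) By Lemma A.2, $p(L)_{ii}=\tau(p)$ for all but $o_p(n)$ indices. Also, $p(L)J=p(L)-p(0)\mathbf 1\mathbf 1^T/n$. Now use (a).

(c) Truncate $\xi$ and replace $B$ by $p(L)J$, whose absolute row sums are bounded. For any $\epsilon>0$, this gives $B\xi=f+f'$ with $\|f\|_\infty\le C_\epsilon$ and $\|f'\|_2\le\epsilon\sqrt n$ w.h.p. Both claims follow.

(d) If $g_d$ is a Lipschitz function of $Z_d$, then (7) gives $\|Mg_d\|\le C\|L_dg_d\|=O(1)$ w.h.p. Sums of such functions are dense in the range of $\Pi$, so $\|M\Pi\xi\|=o_p(\sqrt n)$, and likewise for $\xi'$. We may thus replace $\xi,\xi'$ by $\xi-\Pi\xi$, $\xi'-\Pi\xi'$. These have conditional mean zero given each $Z_d$, so (a) and Lemma A.3 apply. ■

**Lemma A.5** *Equations (4) have exactly one solution in the stated range, and*

$$M^\infty_{oo}=\gamma,\qquad\{(M^\infty)^2\}_{oo}=\gamma^2/\mathcal E.$$

**Proof:** For uniqueness, put $u_d=\omega_d+\min a_d>0$. By the first equation, $u_d$ is decreasing in $\gamma$. So is

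$$\gamma u_d=\Big\langle\frac{u_d}{u_d+a_d-\min a_d}\Big\rangle .$$

The second equation reads $\sum_d\gamma u_d=D-1+\gamma(\zeta+\sum_d\min a_d)$, and its right side is strictly increasing in $\gamma$. Hence there is at most one solution.

For $D=1$, take $\omega_1=\zeta$ and use Parseval's identity. Suppose now that $D\ge2$. Let $v$ minimize the energy on $\mathbb T$ subject to $\sum_dv_d=\delta_o$, the unit vector at the root. Put $r=M^\infty\delta_o=Q_d^\infty v_d$, and define $\gamma=r(o)$, the minimum energy. The energy is a sum over lines, since $Q_d^\infty$ acts on each $d$-line as convolution with symbol $q_d$.

The *$d$-branch* at a vertex $x$ consists of the $d$-line through $x$ and all lines reached from it without passing through $x$. Let $b_d$ be the least energy on this branch, subject to $v_d(x)=1$ and to the components summing to zero at every other vertex. The lower bound on $G$ gives a unique square summable minimizer. Moreover $b_d>0$, since $q_d>0$ almost everywhere. The $D$ branches at $o$ interact only through the constraint at $o$, so

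$$\gamma=\min\Big\{\sum_db_dz_d^2:\sum_dz_d=1\Big\}=\Big(\sum_db_d^{-1}\Big)^{-1}.$$

Put $\rho_d=\sum_{d'\ne d}b_{d'}^{-1}$. Let $f_j$, $j\in\mathbb Z$, be the values of $v_d$ along the first line of a $d$-branch. At each $j\ne0$, the other $D-1$ branches must cancel $f_j$, at least cost $f_j^2/\rho_d$. With $s_d=1/(1+\rho_dq_d)$ and $\hat f$ the Fourier transform of $f$, it follows that

$$b_d+\frac1{\rho_d}=\min_{f_0=1}\big\langle(q_d+\rho_d^{-1})|\hat f|^2\big\rangle=\frac1{\rho_d\langle s_d\rangle},$$

and the minimizer has $\hat f=s_d/\langle s_d\rangle$. Since $1/\gamma=\rho_d+1/b_d$, this gives

$$\gamma=\frac{1-\langle s_d\rangle}{\rho_d}=\langle q_ds_d\rangle .$$

Set $\omega_d=\rho_d+c_d$. Then $q_ds_d=(\omega_d+a_d)^{-1}$ and $\sum_d\rho_d=(D-1)/\gamma$, which proves (4).

On each branch pointing away from $o$, the solution $v$ is a multiple of the branch minimizer. Index any $d$-line so that $0$ is its vertex nearest to $o$. Along this line, $r$ is then proportional to the Fourier coefficients of $q_ds_d$. By Parseval's identity,

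$$\sum_{j\ne0}r(j)^2=R_d\,r(0)^2,\qquad R_d=\mathcal E_d^{-1}-1>0.$$

Consequently, $F=\|r\|^2/\gamma^2$ is the sum of $R_{d_1}\cdots R_{d_l}$ over all color sequences with no two consecutive colors equal, the empty sequence contributing $1$. This sum is finite because $r\in\ell^2(\mathbb T)$.

Let $F_d$ be the part of the sum with $d_1=d$. Then $F_d=R_d(F-F_d)$, so $F_d=(1-\mathcal E_d)F$. From $F=1+\sum_dF_d$ we obtain $1/F=1-\sum_d(1-\mathcal E_d)=\mathcal E$. In particular, $0<\mathcal E<1$. ■

**Proof of Theorem 2.2:** The limit of the trace follows from Lemmas A.4(b) and A.5. With $m=\sum_dm_d$,

$$\hat\beta-\beta=(X^TMX)^{-1}X^TM(m+\varepsilon).$$

Lemmas A.4(d) and A.5 give $n^{-1}X^TMX\to\gamma V$ and $n^{-1}X^TM^2X\to\gamma^2V/\mathcal E$. By (7), (AS.IV) and Lemma A.4(c),

$$m_d^TMX=(L_dm_d)^T\tilde q_d(L_d)H_dX=o_p(\sqrt n).$$

Finally, all entries of $MX$ are $o_p(\sqrt n)$. Lindeberg's theorem, applied conditionally on the covariates, therefore gives $n^{-1/2}X^TM\varepsilon\Rightarrow\mathcal N(0,\sigma^2\gamma^2V/\mathcal E)$. The result follows, and the argument applies equally to $M_0$. ■

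**Proof of Corollary 2.1:** Here $a_d=1/(\lambda_d\ell)$. Put $s_d=(1+\omega_d\lambda_d\ell)^{-1}$ and $t_d=(1+4\omega_d\lambda_d)^{-1/2}$. Taking $c_d=\zeta/D$ above shows that $\omega_d>0$. Direct integration gives

$$\langle s_d\rangle=t_d,\qquad\langle s_d^2\rangle=(t_d+t_d^3)/2.$$

Since $(\omega_d+a_d)^{-1}=(1-s_d)/\omega_d$, equations (4) and (5) become

$$\gamma=\frac{4\lambda_dt_d^2}{1+t_d},\qquad\sum_dt_d=1-\zeta\gamma,\qquad\mathcal E_d=\frac2{2+t_d}.\tag{8}$$

Take $\zeta=1$. The lower bound follows from $\sum_dt_d<1$, because $t/(2+t)$ is increasing and concave. ■

**Proof of Theorem 2.1:** Take $\zeta=0$ and $\lambda_d=1$ in (8), which can be checked directly when $D=1$. Then $t_d=1/D$, $\gamma=4/\{D(D+1)\}$ and $\mathcal E=(D+1)/(2D+1)$. The proof of Theorem 2.2 now gives the limit distribution of $\hat\beta_0$. In the rest of this proof, $Q_d=L_d$.

For $1<nh\le2$, the local linear smoother on ranks is $I-\eta L_d'$, where

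$$\eta=\frac{K(1/nh)}{K(0)+2K(1/nh)}$$

and $L_d'$ is $L_d$ with its two extreme rows set to zero. Those rows vanish because a line fitted to two points interpolates them. As $h\downarrow1/n$, we have $\eta\to0$. For $y\in\mathcal H$, write the residual as $(I-W_M)y=\eta r$. The centered backfitting equations become

$$JL_d'(v_d+\eta r)=r\quad(d=1,\dots,D),\qquad\sum_dv_d+\eta r=y.$$

This is a square system on $\mathcal H^{D+1}$. If it is nonsingular at $\eta=0$, then $(I-W_M)/\eta\to M'$, where $M'y$ is the solution $r$ at $\eta=0$. The kernel does not enter $M'$.

Set $\eta=0$. Let $i,j$ range over the extreme observations, let $d(i)$ be the order in which $i$ is extreme, and put $x_i=(L_{d(i)}v_{d(i)})_i$. The equations read

$$L_dv_d=r+\sum_{i:\,d(i)=d}x_iJ\delta_i.$$

Apply $M_0L_d^{-1}=H_d^T$ and sum over $d$ to get

$$r=M_0y-\sum_ix_iH_{d(i)}^T\delta_i.$$

Substituting into the definition of $x_j$ reduces the system to the $2D$ equations

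$$\sum_i\Theta_{ji}x_i=(M_0y)_j,\qquad\Theta_{ji}=(H_{d(i)})_{ij}+n^{-1}\mathbf 1\{d(i)=d(j)\}.$$

By Lemmas A.2 and A.4(a), the off-diagonal entries of $\Theta$ tend to zero. For a diagonal entry with $d(i)=d$, the relevant tree is $\mathbb T$ with one half of the $d$-branch at $o$ removed. Inequality (6) transfers to this tree by Lemma A.2, as before, so $\Theta_{ii}$ converges to the value $v_d(o)$ of the minimizer there.

On the full tree, all $b_d$ equal a common value $b$ by symmetry. Because $Q_d=L_d$, the two halves of a branch decouple once its root value is fixed, so a half-branch has energy $b/2$. Hence

$$v_d(o)=\frac{2/b}{2/b+(D-1)/b}=\frac2{D+1}.$$

Thus $\Theta\to2I/(D+1)$, and the system is nonsingular w.h.p. Moreover,

$$X^T(M'-M_0)y=-\sum_{i,j}(X^TH_{d(i)}^T\delta_i)\,(\Theta^{-1})_{ij}\,(M_0y)_j.$$

The first factor is $o_p(\sqrt n)$ by Lemma A.4(c). If $y$ is a column of $X$, the last factor is also $o_p(\sqrt n)$. If $y=m+\varepsilon$, it is $O_p(1)$, by (7), (AS.IV) and the independence of the errors from $Z$. Therefore

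$$X^T(M'-M_0)X=o_p(n),\qquad X^T(M'-M_0)(m+\varepsilon)=o_p(\sqrt n),$$

which completes the proof. ■

**Proof of Theorem 3.1:** Part (a) is Lemma A.4(d) combined with Lemma A.5. For (b), we have $m^TMm\le\sum_dm_d^TQ_dm_d=O_p(1)$, and hence also $m^TM\varepsilon=O_p(1)$. Since $\hat\beta$ is $\sqrt n$-consistent, the numerator of $\hat\sigma^2$ is $\varepsilon^TM\varepsilon+O_p(1)$. Consistency follows from (a) and $n^{-1}\mathrm{tr}\,M\to\gamma$.

Given $Z$, the form $\varepsilon^TM\varepsilon$ has mean $\sigma^2\mathrm{tr}\,M$. Its conditional variance divided by $n$ is

$$\frac{\mu_4-3\sigma^4}{n}\sum_iM_{ii}^2+\frac{2\sigma^4}{n}\mathrm{tr}\,M^2\ \to\ \gamma^2(\mu_4-3\sigma^4+2\sigma^4/\mathcal E),$$

by Lemma A.4(b). Replace $M$ by a symmetric polynomial $p(L)$ from Lemma A.4(a), and the errors by centered truncations. This changes the centered form by a term whose conditional variance is an arbitrarily small multiple of $n$.

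The new form is a sum of $n$ bounded variables whose dependency graph has bounded degree, and its variance is of order $n$. Such sums are asymptotically normal (Baldi and Rinott (1989)). Letting the approximation errors tend to zero proves (b). ■
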